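# The Exact Price of Switching in Sequential Multi-hypothesis Testing in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker must identify the true hypothesis about a $K$-armed bandit whose arms belong to vector exponential families. He pays for every observation and every change of arm, and may err with probability at most $\alpha=e^{-b}$. The optimal total cost is known to be asymptotic to $b/D^*$, which does not involve the switching costs. We find the term in which they enter. For almost every problem with finitely many simple hypotheses, and for metric switching costs, the optimal total cost is
$$b/D^*+\rho\log_2\log b+O(1),$$
where $\rho$ is the length of a shortest Hamiltonian path through the arms used by the optimal allocation. For composite hypotheses we identify $\rho$ at every regular configuration, and show that it vanishes exactly when the log-likelihood ratios have a triangular structure. The same coefficient governs the trade-off between excess delay and switching. It is unchanged when the parameters must be learnt, in which case we obtain a three-term expansion of the optimal cost.

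## I. Introduction

We work in the model of Prabhu, Bhashyam, Gopalan and Sundaresan [1]. The parameters of $K$ arms lie in one of the sets $\Theta_1,\dots,\Theta_M$, and one arm is observed at a time until the correct set can be named reliably. The cost is the delay plus the total charge for moving between arms.

Under a continuous selection assumption, [1] shows that the optimal cost is $(1+o(1))\,b/D^*$, exactly as if switching were free. This leaves open the questions that motivate the model. How much does switching cost an optimal decision maker? What route should he take through the arms? We answer both.

### A. Remarks on the model assumptions

1. *Switching cost.* We assume positive costs that obey the triangle inequality, as travel times do. Symmetry is assumed only where stated.
2. *Regularity.* We require the max-min problem that defines $D^*$ to be nondegenerate. This holds for almost every finite problem. Some such condition is needed, since degenerate problems can have polynomial excess delay even when switching is free [2].

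### B. Results and Methodology

*Converse:* A near-optimal policy must bring its log-likelihood ratios against all the nearest alternatives to the threshold together. A run of $n$ observations of one arm leaves an imbalance of order $\sqrt n$. Other arms must remove it, and they leave an imbalance of order $n^{1/4}$. We assign to every route a *depth*, which counts the square roots that it can extract. An anti-concentration argument shows that, with high probability, no adaptive choice of run lengths does materially better. A depth of about $\log_2\log b$ is therefore necessary.

*Achievability:* Our policy follows a cheapest route of that depth. The noise in each run is absorbed by adjusting the lengths of designated later runs.

### C. Closely related prior works

First-order theory begins with Chernoff [3]; see [4] for a recent general treatment. Switching costs were shown not to affect the first-order term in [1], [5]. Few switches or batches suffice for first-order optimality in anomaly search [6] and in best arm identification [7].

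For finitely many hypotheses and free switching, Keener [8] studied second-order efficiency, and Lalley and Lorden [9] obtained bounded excess delay. Peng and Cheng [2] study degenerate finite problems. They describe the successive square roots created by correcting noise, and use the shortfall estimate in our Lemma 9(i). None of these three works charges for switching.

Iterated square roots also occur in multistage tests [10]. Simchi-Levi and Xu [11] use sweeps along a shortest Hamiltonian path, and obtain $\log\log T$ switching bounds, for minimax regret. There the hard instance changes with the horizon. Here the instance is fixed, and the lower bound holds even for a policy designed for it.

The $\log b$ term that we meet when parameters are learnt is of a familiar kind [12], and our lower bound for it follows Rissanen's idea [13]. We need it to bounded accuracy in order to see the switching term beneath it.

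### D. Our contributions

- We determine the price of switching, with its exact coefficient, at every regular configuration.
- For almost every finite problem, we give one policy that is optimal to within $O(1)$ under all the hypotheses.
- We characterise the regular configurations at which the price is bounded.
- We show that an excess delay of $\Delta$ requires switching cost $(\rho+o(1))\log_2(\log b/\log\Delta)$, and that this suffices.

### E. Organisation of the paper

Section II collects preliminaries. Section III gives the model, the constant $\rho$ and examples. Section IV states the converse. Section V gives the policy and the main result. The appendices contain the proofs.

## II. Preliminaries: Exponential Family Basics

Arm $i$ has density $\exp(\eta_i\cdot T_i(x)-\mathcal A_i(\eta_i))$ with respect to a fixed measure. The representation is minimal, and $\eta_i$ ranges over an open convex set $\Psi_i$. Put $\kappa_i=\nabla\mathcal A_i$ and $\Omega=\prod_i\Psi_i$. We regard each arm as an i.i.d. sequence that is read in order. At any stopping time, the unread observations are independent of the past.

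Let $N_i(t)$ be the number of pulls of arm $i$ by time $t$, and let $\zeta_i(t)$ be the sum of $T_i(x)-\kappa_i(\eta_i)$ over those pulls. The log-likelihood ratio of $\eta$ against $\theta$ is
$$Z_\theta(t)=\sum_i\big[N_i(t)D(\eta_i\|\theta_i)+(\eta_i-\theta_i)\cdot\zeta_i(t)\big].\tag{1}$$

We use two standard facts. Here $\|\cdot\|_{\psi_1}$ is the sub-exponential norm.

- A centred random walk whose steps have an exponential moment satisfies $\|\max_{t\le n}|S_t|\|_{\psi_1}\lesssim\sqrt n$. For fixed $\epsilon>0$, it satisfies $P(|S_n|>\epsilon n)\lesssim e^{-cn}$.
- If the step $X$ has positive mean, the overshoot $\omega$ over any nonnegative level satisfies $E\omega^4\le\frac65E(X^+)^5/EX$ (Lorden [14]).

Throughout, $b=\log(1/\alpha)$ is large and $c$ denotes a small positive constant that may change. These constants, and those in $\lesssim$ and $O(\cdot)$, do not depend on $b$ or on the policy being analysed.

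## III. Problem Model, Specific Examples, and Preview of the Main Result

### A. Problem model and costs

The sets $\Theta_l\subset\Omega$ are disjoint, and $\Theta_{-l}=\bigcup_{m\ne l}\Theta_m$. A policy chooses arms $A_1,A_2,\dots$, stops at a time $\tau$, and declares $\delta$. It is *admissible*, written $\pi\in\Pi(\alpha)$, if $P_\theta(\tau<\infty,\delta=l)\ge1-\alpha$ for all $l$ and all $\theta\in\Theta_l$. We assume that no point of $\Theta_l$ is in the closure of $\Theta_{-l}$. Otherwise $\Pi(\alpha)$ is empty for $\alpha<1/2$.

A switch from $i$ to $k\ne i$ costs $g(i,k)\in[g_{\min},g_{\max}]\subset(0,\infty)$. We set $g(i,i)=0$ and assume the triangle inequality. The switching cost and the total cost are
$$G=\sum_{t<\tau}g(A_t,A_{t+1}),\qquad C=\tau+G.$$
For $\eta\in\Theta_l$, with $\lambda$ ranging over probability vectors, put
$$D^*=\max_\lambda\inf_{\theta\in\Theta_{-l}}\sum_i\lambda_iD(\eta_i\|\theta_i)>0.\tag{2}$$

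### B. Regular configurations

Take a maximiser $\lambda$ in (2), with support $I$. Take points $\theta^1,\dots,\theta^r\in\Omega$ in the closure of $\Theta_{-l}$, the *nearest alternatives*, and write $Z=(Z_{\theta^j})_{j\le r}$. A pull of arm $i$ adds $a_i+B_i(T_i(x)-\kappa_i(\eta_i))$ to $Z$. Here $a_i=(D(\eta_i\|\theta_i^j))_j$ is the *drift*, and $B_i$ has rows $\eta_i-\theta_i^j$. The increment lies in
$$W_i=\mathbb Ra_i+\operatorname{range}B_i .$$

We call $\eta$ **regular** if these objects, and a probability vector $q$ with positive entries, can be chosen so that the following hold.

- **(R1)** $\sum_i\lambda_ia_i=D^*\mathbf 1$. Also $q\cdot a_i=D^*$ for $i\in I$, and $q\cdot a_i<D^*$ for $i\notin I$. Every maximiser in (2) is positive on $I$.
- **(R2)** For all $\theta\in\Theta_{-l}$, writing $\theta_I=(\theta_i)_{i\in I}$,
$$Q(\theta):=\sum_i\lambda_iD(\eta_i\|\theta_i)-D^*\ge c\min\{1,\min_j|\theta_I-\theta_I^j|^2\}.$$
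- **(R3)** The drifts $a_i$, $i\in I$, span $\mathbb R^r$. If $i\in I$, $S\subset I$ and $a_i\in\operatorname{span}\{a_k:k\in S\}$, then $W_i\subset\sum_{k\in S}W_k$.

The second part of (R3) is automatic if any $r$ of the drifts in $I$ are independent. Two cases deserve names.

- $\eta$ is **triangular** if there are $i_1,\dots,i_r\in I$ whose drifts form a basis, with $W_{i_s}\subset\operatorname{span}\{a_{i_1},\dots,a_{i_s}\}$ for every $s$.
- $\eta$ is **coupled** if any $r$ of the drifts in $I$ are independent, and no $W_i$, $i\in I$, lies in the span of $r-1$ of them.

To include learning, we consider a **regular family** $\eta(u)\in\Theta_l$, $u\in[0,1]^d$. For $d=0$ this is one regular configuration, and integration over $u$ means evaluation there. For $d\ge1$ we require the following.

- Every $\eta(u)$ is regular, with $I=\{1,\dots,K\}$ and the same $r$ and $c$.
- The maps $\eta,\lambda,q,\theta^j$ are $C^1$ near the cube, $\eta$ is an embedding, and $\theta^j$ has constant rank $d-k_j$.
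- Whether $a_i$ lies in $\operatorname{span}\{a_k:k\in S\}$ does not depend on $u$, and likewise for $W_i$.

For $d=0$ put $k_j=0$. Define
$$\beta_j=b+\tfrac{k_j}{2}\log b,\qquad \nu=\sum_jq_jk_j,\qquad \mathcal T(u)=\frac{q\cdot\beta}{D^*}=\frac{b+\frac\nu2\log b}{D^*}.$$
All constants below are uniform in $u$.

### C. The switching constant

A *route* is a finite word $(i_1,i_2,\dots)$ with letters in $I$. Its cost is $\sum_kg(i_k,i_{k+1})$. Working backwards from the last letter, define subspaces and *levels* by
$$\Lambda_k(\ell)=\operatorname{span}\{a_{i_p}:p>k,\ \ell_p\ge\ell\},\qquad \ell_k=\min\{\ell\in\mathbb Z_{\ge0}:W_{i_k}\not\subset\mathbb Ra_{i_k}+\Lambda_k(\ell)\},$$
with $\min\emptyset=\infty$. The definition gives
$$p>k,\ \ \ell_p\ge\ell+1\quad\Longrightarrow\quad W_{i_p}\subset\Lambda_k(\ell).\tag{3}$$
The route has *depth at least* $H$ if $\Lambda_0(H)=\mathbb R^r$. Let $\Gamma(H)$ be the least cost of such a route.

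**Proposition 1.** *The limit $\rho=\lim_H\Gamma(H)/H$ exists, and $\Gamma(H)\ge\rho H-g_{\max}$.*

1. *If $\eta$ is triangular, then $\Gamma$ is bounded. Otherwise $\rho\ge g_{\min}$.*
2. *If $\eta$ is coupled and $g$ is symmetric, then $\rho$ is the least cost of a path through $r$ distinct arms of $I$, and $\Gamma(H)\le\rho(H+1)$.*

*Proof:* See Appendix A. ∎

### D. Examples

The following claims are verified in Appendix F.

- *Finitely many simple hypotheses.* Let $\Theta_l=\{\eta^l\}$. For Lebesgue-almost every $(\eta^1,\dots,\eta^M)\in\Omega^M$, every $\eta^l$ is regular and coupled, with $r=|I|$.
- *Best arm identification.* For unit-variance Gaussian arms, every configuration with a unique best arm is regular and triangular.
- *High reward outlier detection.* This is the example in [1, Sec. III-B] with $k=0$: name the arms whose means exceed the average mean. Take an even number $K\ge6$ of unit-variance Gaussian arms, half with mean $1$ and half with mean $-1$. There $1/D^*=2(K-1)$. A small cube around this point is a regular coupled family with $r=K$ and $\nu=1$.

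### E. Problem statement and a preview of the main result

We seek the optimal expected total cost, accurately enough to see $g$. We will show that at every regular configuration
$$\inf_{\pi\in\Pi(\alpha)}E[C]=\frac b{D^*}+(\rho+o(1))\log_2\log b.$$
The error is $O(1)$ in all three examples when $g$ is symmetric. For instance, in the outlier example with six arms and unit switching costs, the infimum is $10b+5\log_2\log b+O(1)$.

## IV. The Converse (Lower Bounds on Delay and Switching)

For $z\in\mathbb R^r$, define the terminal error and the expected shortfall by
$$J(z)=|Z(\tau)-z|+\sum_{i\notin I}N_i(\tau),\qquad \operatorname{sh}(z)=\sum_jE(z_j-Z_j(\tau))^+.$$
If $E\tau<\infty$, Wald's identity and (R1) give
$$D^*E\tau-q\cdot z=E\,q\cdot(Z(\tau)-z)+\sum_{i\notin I}(D^*-q\cdot a_i)EN_i(\tau)\ge c\,EJ(z)-2\operatorname{sh}(z).\tag{4}$$

**Proposition 2 (Delay).** *Let $\pi\in\Pi(\alpha)$, and put $\mathcal G=\{u:E_u\tau\le b/D^*+\log^2b\}$. Then $\int_{\mathcal G}\operatorname{sh}_u(\beta)\,du=O(1)$.*

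**Proposition 3 (Switching).** *Let $\log^2b\le\Delta\le b^{o(1)}$ and $h=\log_2(\log b/\log\Delta)$. If $\pi\in\Pi(\alpha)$ has $E\tau\le b/D^*+\Delta$ at a regular configuration, then at that configuration*
$$EG\ge\rho h-O(\log h).$$

**Proposition 4 (Switching in the coupled case).** *Let $\eta$ be regular and coupled, and let $g$ be symmetric. Every policy that stops almost surely satisfies*
$$EG\ge\rho\log_2\log b-\rho\,E\log_2\log(e+J(\beta))-O(1).$$

Proposition 2 is proved in Appendix B, and Propositions 3 and 4 in Appendix C.

## V. A Cascade Policy

### A. Additional notations

Fix an integer $1\le H\le\log_2\log b$. For $0\le\ell\le H+1$, put
$$s_\ell=2^{\ell-H-1}\log b,\qquad m_\ell=s_\ell^4e^{s_\ell}.$$
Then $s_\ell\ge2^{\ell-1}$, $m_H\asymp\sqrt b\log^4b$, $m_{H+1}\ge b$, and
$$\sqrt{m_{\ell+1}}=4m_\ell/s_\ell^2.\tag{5}$$

Take a cheapest route of depth at least $H$, and cap its levels at $H$. Delete each letter for which some later letter has the same arm and at least the same level. Keep the capped levels of the remaining letters, which we call *cascade blocks*. The cost has not increased, and each arm has at most one block per level. Before these blocks, place one *bulk block* of level $H+1$ for each arm of $I$.

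The deletions do not change the spans $\Lambda_k(\ell)$, $\ell\le H$. So for every block $k$ of level at least $1$ we may write
$$B_{i_k}=\sum_pa_{i_p}c_{kp}^{\mathsf T},\tag{6}$$
where the sum has at most $r$ terms, all cascade blocks with $p\ge k$ and $\ell_p\ge\ell_k-1$. Using independent drifts makes the vectors $c_{kp}$ bounded, uniformly in $u$ and $H$. Set all other $c_{kp}$ to zero.

Put a grid of spacing $1/\lceil\sqrt b\rceil$ on the cube. The *grid estimate* $\hat u$ is the grid point whose mean parameters are nearest to the empirical means of the $T_i$. The mean parameters are a bi-Lipschitz function of $u$. Hence, with $\lceil\epsilon b\rceil$ observations per arm and $\epsilon$ fixed,
$$V:=\sqrt b\,|\hat u-u|\quad\text{satisfies}\quad\|V\|_{\psi_1}\lesssim1.\tag{7}$$

The policy computes $\lambda,D^*,a_i,B_i,c_{kp},Z$ and $\zeta$ at $\hat\eta=\eta(\hat u)$. Let $\zeta^{(k)}$ be the contribution of block $k$ to $\zeta_{i_k}$, and let $\zeta^{(k)}(t)$ be that of its first $t$ pulls. Put
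$$R_t^2=\frac1b\sum_{i\in I}\Big(\big|N_i(t)-b\lambda_i/D^*\big|^2+|\zeta_i(t)|^2\Big).$$

### B. Policy

The constant $\gamma$ is large, and $\epsilon_0,\epsilon_1,\epsilon_2$ are small. We take $\epsilon_0<\min_{u,i\in I}\lambda_i/(2D^*)$, and choose the others in the proofs.

---

**Policy $\pi_H$**

1. *Pilot.* If $d\ge1$, pull each arm $\lceil\epsilon_0b\rceil$ times in a row and compute $\hat u$. If $d=0$, set $\hat\eta$ to the one member of the family.
2. *Bulk.* Choose $n=b\lambda/D^*+O(\log b)$ with $\sum_{i\in I}n_ia_i=\beta$. Pull each $i\in I$ in turn until $N_i=\lceil n_i-\sum_pm_{\ell_p}\rceil$, the sum being over the cascade blocks of arm $i$. These pulls, with those of the pilot, form the bulk blocks.
3. *Cascade.* Give each arm a balance $y_i=0$. For each cascade block $p$ in order, pull $i=i_p$ until the number $t\ge0$ of pulls satisfies
$$y_i+\sum_{k<p}c_{kp}\cdot\zeta^{(k)}+t+c_{pp}\cdot\zeta^{(p)}(t)-m_{\ell_p}\ge0,\tag{8}$$
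or equals $\lceil2m_{\ell_p}\rceil$. The left side of (8) becomes the new $y_i$.
4. *Finish.* Let $\bar s=\lceil b^{2^{-H}}\rceil$. For $s=\bar s,2\bar s,\dots$ up to $\epsilon_2b$, bring the number of pulls of each $i\in I$ in this stage to $\lceil s\lambda_i\rceil$, one arm after another. After each such batch, stop and declare $l$ if
$$R_t\le\epsilon_1\sqrt b\quad\text{and}\quad Z_j(t)\ge\beta_j+\gamma(1+R_t^2)\ \text{ for all }j.\tag{9}$$
5. *Fall-back.* If no decision has been made, run the test of Lemma 13 on fresh observations.

---

**Proposition 5 (Admissibility).** *The policy $\pi_H$ stops almost surely under every hypothesis, and belongs to $\Pi(\alpha)$.*

**Proposition 6 (Achievability).** *Uniformly in $u$ and $H$, the policy $\pi_H$ satisfies*
$$E_u\tau\le\mathcal T(u)+O\big(b^{2^{-H}}\big),\qquad E_uG\le\Gamma(H)+O(1).$$

See Appendices D and E for the proofs.

### C. Main Result

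**Theorem 7.** *Consider a regular family of dimension $d\ge0$, and let $\alpha\to0$.*

1. *The optimal total cost satisfies*
$$\inf_{\pi\in\Pi(\alpha)}\int E_u[C]\,du=\int\frac{b+\frac{\nu(u)}2\log b}{D^*(u)}\,du+\rho\log_2\log b+o(\log\log b).$$
*One policy attains the corresponding upper bound at every $u$.*
2. *The remainder is $O(1)$ if the family is triangular, which is exactly the case $\rho=0$. It is also $O(1)$ if the family is coupled and $g$ is symmetric.*
3. *Let $\log^2b\le\Delta\le b^{o(1)}$. Among admissible policies with $E_u\tau\le b/D^*+\Delta$, the infimum of $E_uG$ is*
$$(\rho+o(1))\log_2\frac{\log b}{\log\Delta}.$$
*One policy attains this at every $u$.*

*Proof:* For the upper bounds in parts 1 and 2, take $H=\lfloor\log_2\log b\rfloor$, so that $b^{2^{-H}}\le e^2$. Apply Propositions 1, 5 and 6.

For the lower bounds, let $\pi\in\Pi(\alpha)$. Outside $\mathcal G$, the delay alone exceeds $\mathcal T(u)+\rho\log_2\log b$. On $\mathcal G$, (4) gives
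$$E_u\tau\ge\mathcal T(u)+c\,E_uJ(\beta)-O(\operatorname{sh}_u(\beta)),$$
and the last term integrates to $O(1)$ by Proposition 2. This settles the triangular case. Adding Proposition 3 with $\Delta=\log^2b$ proves part 1. Adding Proposition 4 instead settles the coupled case, because $cJ-\rho\log_2\log(e+J)$ is bounded below.

In part 3, the lower bound is Proposition 3. For the upper bound take $H=\lceil h\rceil+1$. The excess delay is then $O(\log b+\sqrt\Delta)\le\Delta$. ∎

The same proof shows that the optimal average delay is $\int\mathcal T\,du+O(1)$ when switching is free. Thus $\rho\log_2\log b$ is indeed the price of switching.

**Corollary 8.** *Let $g$ be symmetric. For almost every problem with $M$ simple hypotheses, and for every $l$,*
$$\inf_{\pi\in\Pi(\alpha)}E_{\eta^l}[C]=\frac b{D^*(\eta^l)}+\rho_l\log_2\log b+O(1).$$
*Here $\rho_l$ is the length of a shortest Hamiltonian path through the support of the optimal allocation at $\eta^l$. One policy attains this for all $l$ simultaneously.*

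*Proof:* The expansion follows from Theorem 7 with $d=0$ and the first example.

For the last claim, change the pilot. For $\lceil\sqrt b\rceil$ steps, pull a fixed arm from the optimal support of the current maximum likelihood hypothesis. Let $\hat\eta$ be the final such hypothesis. Continue as in $\pi_H$, omitting from $Z$ the observations outside its support.

In almost every problem, every arm distinguishes every pair of hypotheses. The Bhattacharyya bound then shows that the maximum likelihood hypothesis is wrong at time $t$ with probability $O(e^{-ct})$. So the pilot makes $O(1)$ expected switches, and $O(1)$ expected pulls outside the true support. The proof of Proposition 6 therefore applies to the policy that follows this pilot with the correct $\hat\eta$. Our policy differs from that one on an event of probability $O(e^{-c\sqrt b})$, on which its conditional expected cost is $O(b)$.

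For admissibility, argue as in Appendix D, changing measure only on the arms in the support of $\hat\eta$, and sum over the $M$ values of $\hat\eta$. ∎

The theorem makes no claim about configurations that violate (R1)–(R3). Outside the cases in part 2, we have not shown that the remainder is bounded.

## Appendix A: Proof of Proposition 1

A route that lists all of $I$ has depth at least $0$. Append a route of depth at least $H'$ to one of depth at least $H$. For letters $k$ of the first route, the new $\Lambda_k(\ell)$ is $\mathbb R^r$ for $\ell\le H'$. By backward induction, the new $\Lambda_k(H'+1+\ell)$ contains the old $\Lambda_k(\ell)$, and each level rises by at least $H'+1$. So the combined depth is at least $H+H'+1$. Hence $\Gamma$ is finite and $\Gamma+g_{\max}$ is subadditive. Fekete's lemma gives the first assertion.

*Part 1.* In the triangular case, all levels of the route $(i_r,\dots,i_1)$ are infinite.

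Conversely, suppose that a route of depth at least $H$ has no letter of level $\ell$, for some $\ell<H$. Then $\Lambda_k(\ell)=\Lambda_k(\ell+1)$ for all $k$. So each letter of level above $\ell$ satisfies $W_{i_k}\subset\mathbb Ra_{i_k}+\Lambda_k(\ell+1)$. The drifts of these letters span $\mathbb R^r$. Read them backwards, keeping those that enlarge the span. This shows that $\eta$ is triangular.

If $\eta$ is not triangular, all the levels $0,\dots,H-1$ must therefore occur. Adjacent equal letters have equal levels, so $\Gamma(H)\ge(H-1)g_{\min}$.

*Part 2.* Let $\rho'$ be the least path cost. In a route of depth at least $H$, let $k(\ell)$ be the last letter of level at least $\ell$. For $1\le\ell\le H$, the drifts of the letters $k(\ell),\dots,k(\ell-1)$ span a space containing $W_{i_{k(\ell)}}$. These letters therefore include $r$ distinct arms, and $\Gamma(H)\ge\rho'H$.

Now sweep back and forth $H+1$ times along a cheapest path, with consecutive sweeps sharing an endpoint. Number the sweeps $0,\dots,H$ from the end. By induction, all letters of sweep $\ell$ have level at least $\ell$. Hence $\Gamma(H)\le\rho'(H+1)$. ∎

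## Appendix B: Proof of Proposition 2

**Lemma 9.** *Let $\pi\in\Pi(\alpha)$ have $E\tau\le b/D^*+\Delta$, where $1\le\Delta\le b$. Then*

*(i) $\operatorname{sh}(b\mathbf 1)\lesssim1$ and $EJ(b\mathbf 1)\lesssim\Delta$;*

*(ii) for a constant $\epsilon>0$, $P(\min_{i\in I}N_i(\tau)<\epsilon b)\lesssim\Delta/b$.*

*Proof:* The probability $P_\theta(\tau\le n,\delta=l)$ is continuous in $\theta$. So $P_\theta(\tau<\infty,\delta=l)\le\alpha$ on the closure of $\Theta_{-l}$. For such $\theta$, changing measure on $\{\delta=l\}$ and on its complement gives
$$P(Z_\theta(\tau)\le b-y)\le e^{-y}+\min\{\alpha,e^{b-y}\}.\tag{10}$$
The integral over $y\ge0$ is $O(1)$. Together with (4), this proves (i).

For (ii), there are a finite set $F\subset\Theta_{-l}$ and $\epsilon>0$ such that, for $n\in\mathbb R_+^K$,
$$\sum_in_i\le\frac1{D^*}+\epsilon\ \text{ and }\ \min_{\theta\in F}\sum_in_iD(\eta_i\|\theta_i)\ge1-\epsilon\quad\Longrightarrow\quad\min_{i\in I}n_i\ge\epsilon.$$
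Otherwise compactness would give a maximiser of (2) that vanishes somewhere on $I$. After halving $\epsilon$, the implication holds for nearby $u$, so finitely many choices cover the family.

We check its hypotheses for $n=N(\tau)/b$. The martingale parts of $q\cdot Z(\tau)$ and of $Z_\theta(\tau)$, $\theta\in F$, have second moments $O(E\tau)=O(b)$. They are thus at most $cb$ in size, except with probability $O(1/b)$. By (i), $J(b\mathbf 1)\le cb$ except with probability $O(\Delta/b)$. The first hypothesis now follows from (R1), and the second from (10) with $y=cb$. ∎

For $d=0$, Proposition 2 is part (i). Let $d\ge1$, and let $\hat u$ be the grid estimate from the first $\lceil\epsilon b\rceil$ observations of each arm. For $y\ge1$, consider
$$\mathcal E_u=\{\tau<\infty,\ \delta=l,\ \min_iN_i(\tau)\ge\epsilon b,\ |\hat u-u|\le y/\sqrt b\}.$$
This event is determined at time $\tau$. For $u\in\mathcal G$, Lemma 9, (7) and a change of measure give
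$$P_u(Z_j(\tau)\le\beta_j-y)\lesssim\frac{\log^2b}b+e^{-cy}+e^{\beta_j-y}P_{\theta^j(u)}(\mathcal E_u).$$

By the rank theorem, the cube is covered by finitely many bi-Lipschitz charts $(u',u'')\in\mathbb R^{d-k_j}\times\mathbb R^{k_j}$ in which $\theta^j$ is a bi-Lipschitz function of $u'$ alone. Fix $u'$ and a sample path. The set of $u''$ for which $\mathcal E_u$ occurs has measure $O((y/\sqrt b)^{k_j})$, and is empty unless $\delta=l$. Fubini's theorem gives
$$\int P_{\theta^j(u)}(\mathcal E_u)\,du\lesssim\alpha\,y^{k_j}b^{-k_j/2}=y^{k_j}e^{-\beta_j}.$$
Hence
$$\int_{\mathcal G}P_u(Z_j(\tau)\le\beta_j-y)\,du\lesssim\frac{\log^2b}b+e^{-cy}.$$
The integral of this over $y\le\beta_j-b$ is $O(1)$. Larger $y$ contribute at most $\operatorname{sh}(b\mathbf 1)=O(1)$. ∎

## Appendix C: Lower Bounds on Switching

A *run* is a maximal stretch of consecutive pulls of one arm. The first lemma says that one run cannot set two coordinates accurately, however it is stopped.

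**Lemma 10.** *Let $S_n$ be the sum of $n$ increments of $Z$ from arm $i$. Let $f,\varphi$ be fixed linear functionals with $f(a_i)=1$, $\varphi(a_i)=0$, and $\varphi\ne0$ on $W_i$. For large $v$, uniformly in $x\in\mathbb R^r$,*
$$P\big(\exists n:\ 1+|f(x-S_n)|+\varphi(x-S_n)^2\le n/v\big)\lesssim v^{-1/9}.$$

*Proof:* Any such $n$ is at least $v$. By the Hájek–Rényi inequality, $|f(S_n)-n|\le v^{-1/3}n$ for all $n\ge v$, except with probability $O(v^{-1/3})$. Put $n_0=f(x)$. We may then assume that $n_0\ge v/2$, and that $n$ lies in the deterministic window $|n-n_0|\le4v^{-1/3}n_0$.

Let $n_1$ be the first integer in the window. By Kolmogorov's inequality, $|\varphi(S_n-S_{n_1})|\le v^{-1/9}\sqrt{n_0}$ throughout the window, except with probability $O(v^{-1/9})$. What remains of the event forces $|\varphi(x-S_{n_1})|\lesssim v^{-1/9}\sqrt{n_1}$. The steps of $\varphi(S_n)$ are centred and, by minimality, have positive variance. The Berry–Esseen theorem bounds this last probability by $O(v^{-1/9}+n_1^{-1/2})$. ∎

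**Lemma 11.** *Fix $z\in\mathbb R^r$ and put $x(t)=z-Z(t)$. Let $\sigma\le\tau$ be a stopping time, let $v$ be large, and let $L\le\sqrt v$. Outside an event of probability $O(Lv^{-1/9})$, the following holds for all $\sigma'\in[\sigma,\tau]$ and all $Y\ge1$.*

*Suppose that the pulls in $(\sigma,\sigma']$ form at most $L$ runs, each of length at most $e^v$. Suppose also that at most $Y$ of these pulls are outside $I$, and that $|x(\sigma')|\le Y$. Then a run of length $n$ moves $Z$ by $O(vn)$. Moreover, in the route formed by the runs in $I$, the length $n_k$ of run $k$ satisfies*
$$n_k\le\big(v^{5L}Y^2\big)^{2^{\ell_k}}.$$

*Proof:* Condition on the past at the start of each of the first $L$ runs after $\sigma$, and consider the unread observations of its arm $i$. We exclude two kinds of event.

First, Kolmogorov's inequality on $O(v)$ dyadic ranges gives
$$|S_n-na_i|\le v\sqrt n\quad\text{for all }n\le e^v,\tag{11}$$
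except with probability $O(1/v)$. This implies the first assertion.

Second, let $i\in I$, and let $U,U'$ be spans of drifts in $I$ with $a_i\notin U'$ and $W_i\not\subset\mathbb Ra_i+U$. Apply Lemma 10 with $f$ vanishing on $U'$ and $\varphi$ vanishing on $\mathbb Ra_i+U$. There are finitely many such pairs, and the constants are uniform in $u$ by continuity. Except with probability $O(v^{-1/9})$, the position $x$ after any number $n$ of pulls of the run satisfies
$$n\lesssim v\big(1+\operatorname{dist}(x,U')+\operatorname{dist}(x,U)^2\big).\tag{12}$$

We now use backward induction. Suppose that $\Phi\ge Y^2$, and that $n_p\le\Phi^{2^{\ell_p}}$ for all $p>k$. The position $x_k$ at the end of run $k$ is $x(\sigma')$ plus the increments of the later runs. Fix $\ell\ge0$ and work modulo $\Lambda_k(\ell)$.

- A later run of level above $\ell$ contributes nothing, by (3).
- A later run of level $\ell$ contributes only its noise, which is at most $v\Phi^{2^{\ell-1}}$.
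- A later run of level below $\ell$ contributes $O(v\Phi^{2^{\ell-1}})$.
- Each run outside $I$, and $x(\sigma')$ itself, contributes $O(vY)=O(v\Phi^{2^{\ell-1}})$.

Thus, for every $\ell\ge0$,
$$\operatorname{dist}(x_k,\Lambda_k(\ell))\lesssim v^{3/2}\Phi^{2^{\ell-1}}.\tag{13}$$

If $\ell_k=\infty$, there is nothing to prove. Otherwise take $U=\Lambda_k(\ell_k)$ and $U'=\Lambda_k(\ell_k+1)$. By the definition of the level, $W_{i_k}\not\subset\mathbb Ra_{i_k}+U$. Also $a_{i_k}\notin U'$, since otherwise (R3) and (3) would give $W_{i_k}\subset U$. So (12) and (13) give $n_k\lesssim v^4\Phi^{2^{\ell_k}}$, and hence $n_k\le(v^5\Phi)^{2^{\ell_k}}$.

The induction starts with $\Phi=Y^2$, and multiplies $\Phi$ by $v^5$ at most $L$ times. ∎

### Proof of Proposition 3

Note that $h\to\infty$ and $h\le\log_2\log b$. We may assume $EG\le\rho h$. Take $z=b\mathbf 1$, $\sigma=0$, $\sigma'=\tau$, $L=\lfloor h^2\rfloor$ and $v=Y=\Delta^2$.

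The number of runs is at most $1+G/g_{\min}$. By Markov's inequality and Lemmas 9 and 11, the following hold together with probability $1-O(1/h)$: the hypotheses of Lemma 11, its conclusion, and $N_i(\tau)\ge\epsilon b$ for all $i\in I$.

On this event, each arm of $I$ has a run of length at least $\epsilon b/L\ge\sqrt b$. Its level $\ell$ satisfies $\sqrt b\le v^{(5L+2)2^\ell}$, so $2^\ell\ge2^h/(28h^2)$. The route therefore has depth at least $h-O(\log h)$. By the triangle inequality, its cost is at most $G$. Proposition 1 gives $G\ge\rho h-O(\log h)$ on the event, and we take expectations. ∎

### Proof of Proposition 4

Assume $r\ge2$, since otherwise $\rho=0$. Let $x(t)=\beta-Z(t)$, $L=\lceil\rho/g_{\min}\rceil+1$ and $A=10L+3$. Put
$$w_k=2^{-k}\log b,\qquad Y_k=w_k^{-A}e^{w_k},$$
for those $k\ge0$ with $w_k$ above a large constant. Then $Y_k\ge e^{w_k/2}$ and $Y_{k+1}^2=4^Aw_k^{-A}Y_k$. Let $\sigma_k$ be the first time that $|x(t)|\le Y_k$, or $\tau$ if there is none.

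*Claim.* Outside an event of probability $O(w_k^{-2/9})$, if $J(\beta)\le Y_{k+1}$, then the switches within $(\sigma_k,\sigma_{k+1}]$ cost at least $\rho$.

Call a pull *effective* if its arm has $a_i\ne0$. Other pulls do not move $Z$. By convexity, the increment $\xi$ of an effective pull satisfies
$$Ee^{-q\cdot\xi/2}\le\sum_jq_jEe^{-\xi_j/2}\le e^{-c}.$$
So $\exp(cn_t-q\cdot Z(t)/2)$ is a supermartingale, where $n_t$ counts effective pulls. Starting from $|x|\le Y$, the probability of being in that ball after $n$ or more further effective pulls is therefore at most $e^{Y-cn}$. This has two consequences.

- If $J(\beta)\le Y_{k+1}$, the stretch $(\sigma_k,\sigma_{k+1}]$ contains at most $Y_k^2$ effective pulls, except with probability $O(e^{-cY_k})$.
- For $Y\ge1$, the expected number of effective pulls made from $|x|\le Y$ is $O(Y)$. Since $|x(0)|>Y_k$, the event $|x(\sigma_k)|<Y_k/2$ needs an increment larger than $|x|/2$ from a position with $|x|>Y_k$. Its probability is $\lesssim\sum_{j\ge0}2^jY_ke^{-c2^jY_k}\lesssim e^{-cY_k}$.

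Exclude these events, and the event in Lemma 11 for $\sigma=\sigma_k$ and $v=w_k^2$. Suppose that $J(\beta)\le Y_{k+1}$ and that the stretch costs less than $\rho$. It then has at most $L$ runs and visits fewer than $r$ arms of $I$. As $\eta$ is coupled, all levels in its route are $0$. Lemma 11 with $Y=Y_{k+1}$ gives
$$Y_k/2\le|x(\sigma_k)|\lesssim v^{5L+1}Y_{k+1}^2\lesssim Y_k/w_k.$$
This is impossible for large $w_k$, which proves the claim.

The stretches are disjoint, and $\sum_kw_k^{-2/9}=O(1)$. The number of $k$ with $Y_{k+1}\ge J(\beta)$ is at least $\log_2\log b-\log_2\log(e+J(\beta))-O(1)$. Summing over $k$ finishes the proof. ∎

## Appendix D: Proof of Proposition 5 on Admissibility

In the next lemma, $Z_\theta$, $Z$ and $R$ are computed at the same member $\eta$ of the family, from the arms in $I$.

**Lemma 12.** *There is $\epsilon_1>0$ for which the following holds whenever $R_t\le\epsilon_1\sqrt b$. Let $\theta\in\Omega$ be in the closure of $\Theta_{-l}$, and let $j$ minimise $y=|\theta_I-\theta_I^j|$. Then*
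$$Z_\theta(t)\ge Z_j(t)+cb\min\{1,y^2\}-O(R_t^2).$$

*Proof:* By (1) and (R1), $Z_\theta-Z_j=bQ(\theta)/D^*+X$, where
$$X=\sum_{i\in I}\Big(N_i-\frac{b\lambda_i}{D^*}\Big)\big[D(\eta_i\|\theta_i)-D(\eta_i\|\theta_i^j)\big]-\sum_{i\in I}(\theta_i-\theta_i^j)\cdot\zeta_i.$$
Condition (R2) extends to the closure by continuity.

If $y$ is below a small constant, then $|X|\lesssim\sqrt b\,R_ty$. The claim follows from (R2) and the arithmetic-geometric mean inequality.

Otherwise $Q(\theta)\ge c$. Convexity of $D(\eta_i\|\cdot)$ gives $|\theta_i-\eta_i|\lesssim1+D(\eta_i\|\theta_i)\lesssim Q(\theta)$ for $i\in I$. Hence $|X|\lesssim\sqrt b\,R_tQ(\theta)$, which is at most $bQ(\theta)/(2D^*)$ for small $\epsilon_1$. ∎

**Lemma 13.** *There is a test that samples in batches of $\lceil b\rceil$ pulls per arm, stops almost surely, and errs with probability at most $\alpha/2$. On the family, its expected number of batches is $O(1)$.*

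*Proof:* Choose points $\phi_k\in\Theta_{l(k)}$, $k\ge1$, that are dense in each $\Theta_l$. After each batch, stop and declare $l(k)$ if, for some $k$, the likelihood of $\phi_k$ is at least $2^{k+1}/\alpha$ times the supremum of the likelihood over $\Theta_{-l(k)}$. Ville's inequality bounds the error probability by $\sum_k2^{-k-1}\alpha=\alpha/2$.

Let $\eta\in\Theta_l$ be true. Take a closed ball in $\Omega$ around $\eta$ that misses $\Theta_{-l}$. The normalised log-likelihood $\sum_i(\theta_i\cdot\bar T_i-\mathcal A_i(\theta_i))$ is concave in $\theta$. When $\bar T=\kappa(\eta)$, it has a strict maximum at $\eta$.

So there is $\phi_k\in\Theta_l$ in the ball whose value exceeds all values on the boundary sphere by $c$, whenever $\bar T$ is near $\kappa(\eta)$. By concavity, the same gap holds outside the ball. After a bounded number of batches, the test therefore stops whenever $\bar T$ is near $\kappa(\eta)$. The exponential bound for $\bar T$ and compactness of the family complete the proof. ∎

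Stages 1–4 have bounded length, so $\pi_H$ stops almost surely. It remains to bound the probability that (9) declares $l$ under some $\theta\in\Theta_{-l}$. Let $\gamma$ exceed the constant in the $O(R_t^2)$ term of Lemma 12. For each grid point $u$, change measure to $\eta(u)$ on the event $\{\hat u=u\}$. Lemma 12 and (9) bound the total probability by
$$\sum_je^{-\beta_j-\gamma}\sum_{u\in\text{grid}}\exp\big(-cb\min\{1,|\theta_I-\theta_I^j(u)|^2\}\big).$$

By the charts of Appendix B, for $y\ge1$ there are $O(y^db^{k_j/2})$ grid points with $|\theta_I-\theta_I^j(u)|\le y/\sqrt b$. The inner sum is thus $O(b^{k_j/2})$, uniformly in $\theta$. The total is $O(e^{-\gamma}\alpha)$, which is at most $\alpha/2$ for large $\gamma$. ∎

## Appendix E: Achievability

Let $\eta=\eta(u)$ be true, and let $t_1$ be the end of Stage 3. Quantities used by the policy are computed at $\hat\eta$. For $d=0$ we have $V=0$.

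*Step 1: noise in a block.* Let $\zeta_k^*$ be the maximum of $|\zeta^{(k)}(t)|$ over the possible lengths of block $k$. Centring at $\hat\eta$ creates a bias of $O(tV/\sqrt b)=O(V\sqrt t)$ over $t\lesssim b$ pulls. So (7) gives $\|\zeta_k^*\|_{\psi_1}\lesssim\sqrt{\min\{m_{\ell_k},b\}}$.

For a cascade block $p$ of level $\ell$, put $F_p=\sum_k|c_{kp}|\zeta_k^*$. Only blocks of level at most $\ell+1$ contribute, and there are at most $K(\ell+2)\lesssim\sqrt{s_\ell}$ of them. By (5), $\|F_p\|_{\psi_1}\lesssim m_\ell s_\ell^{-3/2}$. Hence
$$\|(F_p-m_\ell/2)^+\|_2\lesssim m_\ell\exp(-cs_\ell^{3/2}).\tag{14}$$
The sum of these bounds over all blocks is $O(1)$.

*Step 2: the final balances are bounded.* Let $\omega_p$ be the overshoot in (8) if block $p$ ends by crossing after at least one pull, and $0$ otherwise.

On $\{V\le c\sqrt b\}$, the walk $t+c_{pp}\cdot\zeta^{(p)}(t)$ has conditional drift at least $1/2$, so Lorden's bound applies. The complementary event has probability $O(e^{-c\sqrt b})$, and always $\omega_p\le1+2F_p$. Thus $E\omega_p^4\lesssim1$, and consequently $\|(\omega_p-m/2)^+\|_2\lesssim1/m$ for $m>0$.

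Let $y(p)$ be the balance after block $p$. Let $p^-$ be the previous cascade block of the same arm, with $y(p^-)=\omega_{p^-}=0$ if there is none. A block ends with no pull, by crossing, or at its cap. In each case,
$$|y(p)|\le\max\big\{\omega_p,\ (|y(p^-)|+F_p-m_{\ell_p})^+\big\}.$$
By induction over the blocks of that arm,
$$|y(p)|\le\omega_p+\sum_{k\le p}(\omega_{k^-}+F_k-m_{\ell_k})^+,$$
where $k$ runs over cascade blocks. By (14) and $\sum_\ell1/m_\ell\lesssim1$, the final balances satisfy $\|y_i\|_2\lesssim1$.

*Step 3: the position at $t_1$.* Summing the updates of $y_i$ gives
$$N_i(t_1)=n_i+y_i-\sum_{p:i_p=i}\sum_kc_{kp}\cdot\zeta^{(k)}+O(1).$$
Each $k$ has at most $r$ nonzero coefficients, and $\sum_k\|\zeta_k^*\|_2\lesssim\sqrt b$. So $R:=R_{t_1}$ satisfies $ER^2\lesssim1$.

Substitute the last display into $Z=\sum_iN_ia_i+\sum_kB_{i_k}\zeta^{(k)}$. By (6), all noise above level $0$ cancels:
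$$Z(t_1)=\beta+\sum_iy_ia_i+\sum_{k:\ell_k=0}B_{i_k}\zeta^{(k)}+O(1).$$
Therefore
$$E|Z(t_1)-\beta|\lesssim1+\sqrt{m_0}\lesssim\bar s.\tag{15}$$

*Step 4: the mean of $t_1$.* Let $Z^\eta$ and $R^\eta$ be computed at the true $\eta$, at time $t_1$. Since the family is $C^1$ and $t_1\lesssim b$, we have $R^\eta\lesssim R+V$. We claim that
$$Z_j^\eta\le Z_j(t_1)+O((R+V)^2).$$

If $R+V\le c\sqrt b$, apply Lemma 12 at $\eta$ with $\theta=\theta^j(\hat u)$. The nearest index is $j$, because the points $\theta_I^1,\dots,\theta_I^r$ are distinct by (R3). Now $Z_\theta^\eta$ equals $Z_j(t_1)$ plus the log-likelihood ratio of $\eta$ against $\hat\eta$. By (1), that ratio is at most $|\eta-\hat\eta||\zeta|\lesssim VR$. This proves the claim in this case.

If $R+V>c\sqrt b$, then $|Z_j^\eta-Z_j(t_1)|\lesssim b+R\sqrt b\lesssim(R+V)^2$, and the claim holds again.

Wald's identity at $\eta$, with (7) and (15), now gives
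$$D^*(u)\,Et_1=E\,q(u)\cdot Z^\eta\le q(u)\cdot\beta+O(\bar s).$$

*Step 5: the last two stages.* Consider Stage 4 at a check point $s$, and suppose that its centred sums have size at most $cs$. Each $Z_j$ has then risen by at least $sD^*/2$. Also
$$R_t^2\le2R^2+O(s^2/b)\le2R^2+O(\epsilon_2s).$$
Choose $\epsilon_2$ small in terms of $\gamma$ and $\epsilon_1$. Then (9) holds provided that
$$s\ge c^{-1}\big(1+|Z(t_1)-\beta|+R^2\big).$$
The right side has mean $O(\bar s)$.

Take the constant in $\{V\le c\sqrt b\}$ small enough. On that event, the supposition fails with conditional probability $O(e^{-cs})$. The complementary event contributes $O(be^{-c\sqrt b})$. So Stage 4 has $O(1)$ batches in expectation.

By Markov's inequality, Stage 5 is reached with probability $O(\bar s/b)$. By Lemma 13, the two stages together add $O(\bar s)$ expected pulls and $O(1)$ expected switches.

Finally, Stages 1–3 have switching cost at most $\Gamma(H)+O(1)$, since skipping a block cannot increase the cost. This proves Proposition 6. ∎

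## Appendix F: Verification of Regularity in the Examples

### A. Finitely many simple hypotheses

Fix $\eta=\eta^l$, and let $\theta^j$ run over the other hypotheses. The entries of the game matrix $(D(\eta_i\|\theta_i^j))_{j,i}$ are nonconstant analytic functions of disjoint groups of variables. So any nonzero polynomial in these entries is nonzero almost everywhere. We may therefore assume that all square submatrices are nonsingular. We may assume the same of all square matrices formed from a submatrix by adjoining one row or one column of ones.

Take optimal strategies $\lambda$ and $q$. The number of rows tight against $\lambda$ is at most $|\operatorname{supp}\lambda|$, since otherwise one of those matrices would be singular. Likewise, the number of columns tight against $q$ is at most $|\operatorname{supp}q|$. Each support is contained in the corresponding tight set, so all four sets have the same size $r$. This gives strict complementarity, uniqueness of $\lambda$, and a basis of drifts. Conditions (R1)–(R3) follow.

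For coupling, let $r\ge2$, and let $v_i$ be the first column of $B_i$. The ratio $D(\eta_i\|\theta_i)/(\eta_i-\theta_i)_1$ is not constant in $\theta_i$. So $a_i$ and $v_i$ are independent almost everywhere. For $k\ne i$, replace $a_k$ by $v_i$ in an $r\times r$ submatrix that contains both columns $a_i$ and $a_k$. The determinant is then a nonzero polynomial in the other $r-2$ columns, so it is nonzero almost everywhere. Hence $W_i$ lies in no span of $r-1$ drifts.

### B. Gaussian examples

In both examples, the closure of $\Theta_{-l}$ is a union of half-spaces $\{\theta:\mu_j\,c_j\cdot\theta\le0\}$, where $\mu_j=c_j\cdot\eta\ne0$. The vector $n=\lambda/D^*$ minimises $\sum_in_i$ subject to
$$\sum_ic_{ji}^2/n_i\le\mu_j^2/2\quad\text{for all }j.$$
This problem is strictly convex in the variables $1/n_i$, so its solution is unique and positive.

Suppose that all the multipliers $w_j$ in the optimality condition $n_i^2=\sum_jw_jc_{ji}^2$ are positive. Then all constraints are tight, and
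$$\theta_i^j=\eta_i-\frac{2c_{ji}}{n_i\mu_j},\qquad q_j\propto w_j\mu_j^2$$
satisfy (R1). The Pythagorean inequality for projection on a half-space gives (R2). After coordinate $j$ is multiplied by $\mu_j^2$, the drift $a_i$ is proportional to $(c_{ji}^2)_j$, and $B_i$ to $(\mu_jc_{ji})_j$.

*Best arm identification.* Let arm $1$ be best, so that $c_j=e_1-e_j$ for $j\ge2$. Then $w_j=n_j^2>0$. In the rescaled coordinates, $a_1\propto\mathbf 1$ and $W_j=\mathbb Ra_j=\mathbb Re_j$ for $j\ge2$. Any $K-1$ drifts are independent, and the configuration is triangular.

*Outlier detection.* Here $c_j=e_j-\mathbf 1/K$. The matrix $(c_{ji}^2)$ has inverse
$$\frac K{K-2}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{K(K-1)}\Big).$$
At $\mu_j=\pm1$, we get $n_i=2(K-1)/K$ and equal positive multipliers. For $j\ne i$, the coefficient of $a_j$ in $B_i$ is a nonzero multiple of $\mu_j+\mu_i/(K-1)\ne0$. So the point is regular and coupled, and these properties persist nearby.

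It remains to find the rank of $\eta\mapsto\theta^j$. This is at most $K-1$, because $c_j\cdot\theta^j=0$. For $i\ne j$,
$$\theta_i^j=\eta_i+\frac{\mu_i^2-|\mu|^2/(K(K-1))}{(K-2)\mu_j}.$$
Suppose that a direction $t\mathbf 1+y$, with $y_j=0$ and $\sum_iy_i=0$, is in the kernel of the derivative. Then $y_i\big(1+\frac{2\mu_i}{(K-2)\mu_j}\big)$ is the same for all $i\ne j$. The bracket is positive near our point when $K\ge6$. So $y=0$, and then $t=0$. The rank is therefore $K-1$, which gives $k_j=1$ and $\nu=1$. ∎

## References

[1] G. R. Prabhu, S. Bhashyam, A. Gopalan and R. Sundaresan, "Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality," arXiv:2007.12961, 2020.

[2] C. Peng and J. Cheng, "Beyond KL divergence in sequential experiment design," arXiv:2612.34882, 2026.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

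[4] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[5] N. K. Vaidhiyan and R. Sundaresan, "Active search with a cost for switching actions," arXiv:1505.02358, 2015.

[6] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082, 2021.

[7] T. Jin, Y. Yang, J. Tang, X. Xiao and P. Xu, "Optimal batched best arm identification," in *NeurIPS*, 2024.

[8] R. Keener, "Second order efficiency in the sequential design of experiments," *Ann. Statist.*, vol. 12, 1984.

[9] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, vol. 14, 1986.

[10] J. Bartroff, "Asymptotically optimal multistage tests of simple hypotheses," *Ann. Statist.*, vol. 35, 2007.

[11] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825, 2019.

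[12] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, 1978.

[13] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.
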